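# Lossless PAC-Bayesian Chaining of Counterfactual Risk in Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies upper confidence bounds on the risk of a policy, computed from logged contextual bandit data. Existing PAC-Bayesian bounds for this task charge the whole Kullback-Leibler divergence against the whole variance of the importance weights, so one rarely logged action raises the price of every bit learned. We prove a bound in which a hypothesis is described in stages, and the divergence added at each stage is charged only against the variance that this stage removes. Chaining costs no constant factor and no union bound, and clipping is optional. With one stage, the result recovers the Bernstein rate and the logarithmic smoothing bound. With two, it can converge where these do not. It is also nearly optimal for every finite policy class: whatever accuracy any valid method attains asymptotically, a chained bound attains within a factor 5.4, for all policies at once and at every sample size.

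**Keywords:** contextual bandits, PAC-Bayes, chaining

## 1 Introduction

Before a new recommendation policy is deployed, its risk must often be certified from the logs of an older one. The candidate is usually chosen with the same logs, so the certificate has to hold simultaneously over a class of policies.

London and Sandler (2019) obtained such certificates by PAC-Bayesian analysis of clipped importance sampling, and Wang et al. sought a better dependence on the sample size and the clipping factor. Later work introduced policy-dependent variance terms (Sakhi et al., 2023), other weight regularizers (Aouali et al., 2023; Gabbianelli et al., 2024), and optimized temperatures (Gouverneur et al., 2025). The reference result is now the logarithmic smoothing bound of Sakhi et al. (2024), which Haddouche and Sakhi (2026) extended to repeated deployments. Ryu et al. (2025) gave variance-adaptive certificates for finite classes. Once tuned, these bounds all have a leading term of the form $\sqrt{\text{variance}\times\text{complexity}/n}$.

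In supervised learning, this product has been refined by chaining (Audibert and Bousquet, 2007; Asadi et al., 2018; Clerico et al., 2022), including versions with several temperatures (Asadi and Abbe, 2020) and randomized links (Zhou et al., 2023). Those arguments control each link separately, under boundedness or light tails, and adding links can make the bound worse.

We give a chained bound without this overhead that allows unbounded importance weights. We then show that no other method improves on it asymptotically by more than a small absolute factor.

## 2 Contextual bandits

Let $\mathcal X$ be a context space and $\mathcal K=\{1,\dots,K\}$ a set of actions. Let $\mathcal D$ be a distribution over pairs $(x,\rho)$, where $\rho:\mathcal X\times\mathcal K\to[0,1]$ is a reward function. A policy $\pi$ plays action $k$ in context $x$ with probability $\pi(x,k)$. For bounded $f:\mathcal X\times\mathcal K\to\mathbb R$, write
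$$G(f)=\mathbb E_{(x,\rho)\sim\mathcal D}\sum_k f(x,k)\rho(x,k).$$
The *counterfactual risk* of $\pi$ is $R(\pi)=1-G(\pi)$.

A hypothesis $h:\mathcal X\to\mathcal K$ is identified with the policy $\mathbb I\{h(x)=k\}$. A *partial policy* is a function $f\ge0$ with $\sum_kf(x,k)\le1$ for all $x$. All families of functions are assumed jointly measurable.

## 3 Off-policy evaluation

The log consists of $n$ independent triples $(x_i,k_i,y_i)$. In round $i$, the pair $(x_i,\rho_i)$ is drawn from $\mathcal D$, a known logging policy draws $k_i\sim\pi_0(x_i)$ without seeing $\rho_i$, and $y_i=\rho_i(x_i,k_i)$.

**Clipped importance sampling.** For $p_{\min}\in[0,1]$, define
$$\xi_i(f)=\frac{f(x_i,k_i)\,y_i}{\max\{\pi_0(x_i,k_i),p_{\min}\}},\qquad \hat R_{\rm CIS}(\pi)=1-\frac1n\sum_{i=1}^n\xi_i(\pi).\tag{1}$$
The score $\xi_i$ is linear in $f$, and $\mathbb E\xi_i(\pi)\le G(\pi)$. The choice $p_{\min}=0$ gives ordinary importance sampling. Sums over actions that have a propensity in the denominator are restricted to $\pi_0(x,k)>0$.

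## 4 PAC-Bayesian Counterfactual Risk Minimization

Let $\mathbb P$ be a prior and $\mathbb Q$ a posterior on a hypothesis space $\mathcal H$. Put $\pi_{\mathbb Q}=\mathbb E_{h\sim\mathbb Q}h$ and $\kappa=\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac1\delta$. For $\pi_0=\pi_{\mathbb P}$, the Bernstein argument of Wang et al. (Theorem 4.2) gives, up to a $\ln\ln n$ term added to $\kappa$,
$$R(\pi_{\mathbb Q})\le\hat R_{\rm CIS}(\pi_{\mathbb Q})+O\Big(\sqrt{\frac{\kappa}{np_{\min}}}+\frac{\kappa}{np_{\min}}\Big).\tag{2}$$

**Note 1.** Their Eqs. 6 and 8 omit a factor $1/p_{\min}$ that is present in the corresponding proofs (their Eqs. 34 and 29). We compare with what those proofs establish.

Logarithmic smoothing removes the clipping factor. In our notation it reads as follows.

**Theorem 4.1** (Logarithmic Smoothing (Sakhi et al., 2024)). *Fix $\mathbb P$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\mathbb Q$,*
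$$R(\pi_{\mathbb Q})\le1-\frac1\lambda\left[\exp\left(\frac1n\sum_{i=1}^n\pi_{\mathbb Q}(x_i,k_i)\ln\Big(1+\frac{\lambda y_i}{\pi_0(x_i,k_i)}\Big)-\frac\kappa n\right)-1\right].\tag{3}$$

Here a single temperature $\lambda$ must be small enough for the rare actions and large enough for the whole divergence. The next result removes this conflict.

### 4.1 Proposed result

A *chain* is a sequence $(h_1,\dots,h_m)$ of partial policies whose last element is a policy. We set $h_0=0$. From now on $\mathbb P$ and $\mathbb Q$ are distributions over chains, and $\pi_{\mathbb Q}=\mathbb E_{\mathbb Q}h_m$. Let $\mathrm{KL}_j$ be the divergence between the laws of $(h_1,\dots,h_j)$ under $\mathbb Q$ and under $\mathbb P$, with $\mathrm{KL}_0=0$.

For example, take any prior and posterior on $\mathcal H$, let $h_m=h$, and let the earlier $h_j$ be approximations of $h$ computed by a fixed rule. Then $\pi_{\mathbb Q}$ is unchanged and $\mathrm{KL}_m$ is the usual divergence.

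Given temperatures $0=\lambda_0<\lambda_1\le\dots\le\lambda_m$, define $\tau=\lambda_m-\lambda_1$ and
$$C(\mathbb Q)=\frac{\ln(1/\delta)}{n\lambda_1}+\sum_{j=1}^m\frac{\mathrm{KL}_j-\mathrm{KL}_{j-1}}{n\lambda_j},\qquad b_j=\sum_{l=1}^j\lambda_l(h_l-h_{l-1}).$$

**Theorem 4.2** (Chained PAC-Bayesian Counterfactual Risk Minimization). *Fix $n\ge1$, $\delta\in(0,1)$, $p_{\min}\in[0,1]$, the temperatures, and any prior $\mathbb P$ on chains. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\mathbb Q$ with $\mathrm{KL}_m<\infty$.*

*(Bernstein) With $V(f)=\frac1{3n}\sum_i\xi_i(f)^2+\frac23\mathbb E\xi_1(f)^2$,*
$$R(\pi_{\mathbb Q})\le\hat R_{\rm CIS}(\pi_{\mathbb Q})+B(\mathbb Q),\qquad B(\mathbb Q)=\frac12\sum_{j=1}^m(\lambda_j-\lambda_{j-1})\,\mathbb E_{\mathbb Q}V(h_m-h_{j-1})+C(\mathbb Q).\tag{4}$$

*(Empirical) If $\tau<1$, Eq. 4 holds with $\mathbb E\xi_1(f)^2$ replaced by the observable quantity*
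$$\frac1{(1-\tau)n}\sum_{i=1}^nv(x_i,f),\qquad v(x,f)=\sum_k\frac{\pi_0(x,k)f(x,k)^2}{\max\{\pi_0(x,k),p_{\min}\}^2}.\tag{5}$$

*(Logarithmic) If $\tau<1$, then*
$$R(\pi_{\mathbb Q})\le1-\frac{e^{\lambda_1(\hat G(\mathbb Q)-C(\mathbb Q))}-1}{\lambda_1},\qquad \hat G(\mathbb Q)=\sum_{j=1}^m\frac{\alpha_j}{n}\sum_{i=1}^n\mathbb E_{\mathbb Q}\ln\big(1+\zeta_i(b_j)\big).\tag{6}$$
*Here $\alpha_j=1/\lambda_j-1/\lambda_{j+1}$ with $1/\lambda_{m+1}=0$, and, writing $b^\pm$ for positive and negative parts,*
$$\zeta_i(b)=\frac{b^+(x_i,k_i)\,y_i+b^-(x_i,k_i)(1-y_i)}{\pi_0(x_i,k_i)}-\sum_kb^-(x_i,k).$$

We next compare Eq. 4 with all other ways of certifying risk. Fix a logging policy $\pi_0$, a known context distribution $\nu$, and a finite set $\Pi$ of policies, distinct up to $\nu$-null sets. Assume that each $\pi\in\Pi$ is bounded by some multiple of $\pi_0$. No constant below depends on that multiple.

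A *certificate* is any statistic $U_n\in\mathbb R^\Pi$ such that, for every $\mathcal D$ with context marginal $\nu$,
$$\Pr\big(R(\pi)\le U_n(\pi)\text{ for all }\pi\in\Pi\big)\ge1-\delta.$$
Its *excess* at $\pi$ is $\sup_{\mathcal D}\mathbb E(U_n(\pi)-R(\pi))^+$, with the supremum over the same distributions.

To build certificates from Eq. 4, we center the rewards and put
$$\xi^\circ_i(f)=\frac{f(x_i,k_i)(y_i-\frac12)}{\pi_0(x_i,k_i)},\qquad\|f\|^2=\frac14\,\mathbb E_{x\sim\nu}\sum_k\frac{f(x,k)^2}{\pi_0(x,k)}\ \ge\ \mathbb E\xi_1^\circ(f)^2.\tag{7}$$
Let $B^\circ$ be $B$ with $V(f)$ replaced by $\frac1{3n}\sum_i\xi_i^\circ(f)^2+\frac23\|f\|^2$. Choose weights $w(\pi)\in(0,1]$, and a prior on chains that now end in the partial policies $w(\pi)\pi$. Let $\mathbb Q_\pi$ be this prior conditioned on $h_m=w(\pi)\pi$. The *chained certificate* is
$$U_n^{\rm ch}(\pi)=\frac12-\frac1n\sum_{i=1}^n\xi_i^\circ(\pi)+\frac{B^\circ(\mathbb Q_\pi)}{w(\pi)}.\tag{8}$$
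Its validity is checked at the end of Appendix B.

**Theorem 4.3** (Optimality for Every Finite Class). *Let $\delta\le0.05$. Let $(U_n)$ be any sequence of certificates, and suppose that*
$$g(\pi)=\limsup_{n\to\infty}\sqrt n\,\sup_{\mathcal D}\mathbb E\big(U_n(\pi)-R(\pi)\big)^+$$
*is finite for each $\pi\in\Pi$. Then there are weights, a prior on chains, and numbers $s_1<\dots<s_m$, none depending on $n$, such that the chained certificate with $\lambda_j=s_j\sqrt{2/n}$ satisfies*
$$\sup_{\mathcal D}\mathbb E\big(U_n^{\rm ch}(\pi)-R(\pi)\big)^+\le\frac{5.4\,g(\pi)}{\sqrt n}\qquad\text{for all }\pi\in\Pi\text{ and all }n\ge1.\tag{9}$$

### 4.2 Outline of proof

Full proofs are in Appendices B and C. For Theorem 4.2, we apply the usual change of measure to the partial sums $b_j$, instead of to the individual links. The resulting inequalities are added with weights $\alpha_j$. Nothing is lost in the variance terms because, for every quadratic form $V$,
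$$\sum_{j=1}^m\alpha_jb_j=h_m,\qquad\sum_{j=1}^m\alpha_jV(b_j)=\sum_{j=1}^m(\lambda_j-\lambda_{j-1})V(h_m-h_{j-1}).\tag{10}$$
These identities require no orthogonality or independence between links. The second is the covariance calculation behind time inversion of Brownian motion.

For Theorem 4.3, we draw the endpoint of the chain from a distribution $\mu$ and reveal it through Gaussian noise of decreasing size. The chain consists of the successive conditional means. Apart from the confidence term, the expected penalty at an endpoint $f$ is then at most $\sqrt{2/n}\,\Gamma_\mu(f)$, up to an arbitrarily small error, where
$$\Gamma_\mu(f)\le\int_0^\infty-\ln\mathbb E_{t\sim\mu}\,e^{-s^2\|f-t\|^2/2}\,\frac{ds}{s^2}.\tag{11}$$
For a suitable $\mu$, this complexity is at most twice the expected maximum of a Gaussian process. A local testing argument shows that every certificate must pay for that maximum.

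### 4.3 Discussion

Put $D_j=\mathbb E_{\mathbb Q}V(h_m-h_j)$ and $v_j=D_{j-1}-D_j$. Let $\kappa_j=\mathrm{KL}_j-\mathrm{KL}_{j-1}$, with $\ln\frac1\delta$ added to $\kappa_1$. Summation by parts gives $B=\sum_j\big(\lambda_jv_j/2+\kappa_j/(n\lambda_j)\big)$. If the $v_j$ are positive and $\kappa_j/v_j$ is nondecreasing, the minimum over temperatures is
$$\sum_{j=1}^m\sqrt{\frac{2v_j\kappa_j}{n}}\ \le\ \sqrt{\frac{2D_0(\mathrm{KL}_m+\ln\frac1\delta)}{n}}.\tag{12}$$
The right side is the one-temperature penalty, and the inequality is strict unless all the ratios coincide. As in Theorem 4.1, temperatures must be fixed in advance or selected from a list by a union bound.

The comparison with earlier results is as follows.

- **Earlier bounds are the one-stage case.** For $m=1$ and deterministic hypotheses, Eq. 6 is exactly Eq. 3. In the same case $D_0\le1/p_{\min}$ whenever $\hat R_{\rm CIS}\ge0$, so Eq. 4 gives the penalty $\sqrt{2\kappa/(np_{\min})}$, the leading term of Eq. 2.
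- **The gain can be polynomial in $n$.** Appendix A gives a problem with $\pi_0=\pi_{\mathbb P}$ on which a two-stage bound has expected penalty $O(n^{-1/4}\ln\frac n\delta)$. For every prior on $\mathcal H$, there is a hypothesis of zero risk at which Eq. 3 stays above $0.08$ for all temperatures.
- **The constant in Eq. 12 is sharp.** For each number of stages, Appendix A gives classes on which no certificate improves the left side asymptotically by more than a factor $1-2\delta$.
- **A nearly optimal chain always exists.** In those examples the stages can be found by hand. Theorem 4.3 provides them for every finite class, with a factor independent of $|\Pi|$, $K$ and the propensities.

Theorem 4.3 is a relative of the majorizing measure theorem (Talagrand, 1987) and its information-theoretic forms (Liu, 2025; Zadik, 2026). Bartl and Mendelson (2025) attain Gaussian complexities under heavy tails with a robust chained estimator and unspecified constants. Here the estimator remains a plain importance-weighted average, the constants are explicit, and Theorem 4.2 contains the one-stage bounds without loss.

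## 5 Conclusion

We proved PAC-Bayesian bounds on counterfactual risk that match divergence to variance stage by stage, and showed that they are within a factor 5.4 of any asymptotically achievable accuracy. The optimality statement concerns finite classes, a known context distribution, and the worst case over reward distributions. It does not exclude a competitor that does better at small $n$ than its own asymptotic rate. Efficient construction of good chains for large parametric classes remains open.

## References

I. Aouali, V.-E. Brunel, D. Rohde, and A. Korba. Exponential smoothing for off-policy learning. In *ICML*, 2023.

A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 21, 2020.

A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

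J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv preprint, 2025.

C. Borell. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

E. Clerico, A. Shidani, G. Deligiannidis, and A. Doucet. Chained generalisation bounds. In *COLT*, 2022.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. In *ALT*, 2024.

A. Gouverneur, T. J. Oechtering, and M. Skoglund. Refined PAC-Bayes bounds for offline bandits. arXiv:2502.11953, 2025.

M. Haddouche and O. Sakhi. Sequential off-policy learning with logarithmic smoothing. In *AISTATS*, 2026.

D. Haussler. A general minimax result for relative entropy. *IEEE Transactions on Information Theory*, 43, 1997.

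J. Liu. Simple and sharp generalization bounds via lifting. arXiv preprint, 2025.

B. London and T. Sandler. Bayesian counterfactual risk minimization. In *ICML*, 2019.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

J. J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. In *COLT*, 2025.

O. Sakhi, P. Alquier, and N. Chopin. PAC-Bayesian offline contextual bandits with guarantees. In *ICML*, 2023.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In *NeurIPS*, 2024.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56, 2010.

J. Wang, B. Mazoure, G. McCracken, D. Venuto, and A. Durand. PAC-Bayesian analysis of counterfactual risk in stochastic contextual bandits. Manuscript.

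I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv preprint, 2026.

R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. *Journal of the Franklin Institute*, 360, 2023.

## A Appendix

Below, $Z$ is a standard Gaussian vector, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Theorem A.1** (Donsker-Varadhan Inequality). *If $F$ is $\mathbb Q$-integrable, then $\mathbb E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^F$.*

**Theorem A.2** (Delyon, 2009). *For all real $z$, $e^{z-z^2/6}\le1+z+z^2/3$.*

Indeed, $\ln(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/(9+9z+3z^2)$.

**Theorem A.3** (Prékopa, 1973). *For vectors $t_1,\dots,t_M$, the function $a\mapsto\Pr(\langle t_l,Z\rangle\le a_l\text{ for all }l)$ is log-concave on $\mathbb R^M$.*

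**Theorem A.4** (Gaussian Concentration (Borell, 1975)). *If $F$ is $\sigma$-Lipschitz and $\Pr(F(Z)\le c)\ge\frac12$, then $\Pr(F(Z)>c+\sigma u)\le1-\Phi(u)$ for all $u\ge0$. In particular, $\mathbb EF(Z)\le c+\sigma/\sqrt{2\pi}$.*

**Separation from Theorem 4.1.** Let $n=d^2$, $K=2$ and $\mathcal X=\{0,\dots,d\}$. Context $0$ has probability $\frac12$, and the others have probability $\frac1{2d}$ each. Let $\pi_0(0,1)=1/d$, with $\pi_0$ uniform in the other contexts. Let $\mathcal H$ contain all maps, and let the prior be the product distribution with marginals $\pi_0$.

Take $p_{\min}=0$ and $h_2=h$. Let $h_1$ equal $h$ in context $0$ and vanish elsewhere. For a posterior concentrated on any $h$ with $h(0)=1$,
$$\mathrm{KL}_1=\ln d,\qquad\mathrm{KL}_2-\mathrm{KL}_1=d\ln2,\qquad\mathbb ED_0\le d/2+1,\qquad\mathbb ED_1\le1.$$
With $\lambda_1=d^{-3/2}$ and $\lambda_2=d^{-1/2}$, this gives $\mathbb EB\le n^{-1/4}\big(\frac32+\ln\frac d\delta\big)$, whatever the rewards.

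Now take any prior on $\mathcal H$. Some $h$ with $h(0)=1$ has mass at most $2^{-d}$, so $\kappa\ge d\ln2$ at this $h$. Let $\rho(x,k)=\mathbb I\{h(x)=k\}$, so that $R(h)=0$. Let $\hat p$ and $\hat q$ be the fractions of all rounds that match $h$ in context $0$ and outside context $0$, respectively. Then $d\hat p\to\frac12$ and $\hat q\to\frac14$ in probability. The reward certified by Eq. 3 is
$$\lambda^{-1}\big[e^{-\kappa/n}(1+\lambda d)^{\hat p}(1+2\lambda)^{\hat q}-1\big].$$

For $\lambda\ge1/d$, apply the arithmetic-geometric mean inequality with weights $2\hat p$, $\hat q$ and $1-2\hat p-\hat q$. Since $\sqrt{1+u}-1\le(\sqrt2-1)u$ for $u\ge1$, the certified reward is at most $2(\sqrt2-1)d\hat p+2\hat q$. This tends to $\sqrt2-\frac12<0.92$.

For $\lambda<1/d$, the weights $\hat p$, $\hat q$ and $1-\hat p-\hat q$ give the upper bound $d\hat p+2\hat q-d(1-2^{-1/d})$. This tends to $1-\ln2$.

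With probability tending to one, the right side of Eq. 3 therefore exceeds $0.08$ for every $\lambda$. □

**Tightness of Eq. 12.** Take $m$ contexts with probabilities $\nu_j$. Let $\pi_0$ be uniform on $M_j$ actions in context $j$, and let $\Pi$ contain all deterministic policies using these actions. Put $v_j=\nu_jM_j/4$, order the contexts so that $(\ln M_j)/v_j$ is nondecreasing, and write $S=\sum_j\sqrt{2v_j\ln M_j}$. We keep $m$ and $\delta<\frac12$ fixed and let $\min_jM_j\to\infty$.

Use the uniform prior and unit weights. Let $h_j$ be the restriction of $h$ to the first $j$ contexts, and take $\lambda_j=\sqrt{2\ln M_j/(nv_j)}$. By Eq. 15 below, the chained certificate has excess at most $(1+o(1))S/\sqrt n$.

For the inner product of Eq. 7, $\max_\pi\langle\pi,Z\rangle$ is a sum over $j$ of maxima of $M_j$ independent $\mathcal N(0,v_j)$ variables. Its ratio to $S$ tends to one in probability. Lemma C.1 then gives $\max_\pi g(\pi)\ge(1-2\delta-o(1))S$ for every sequence of certificates. □

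## B Detailed proof of Theorem 4.2

**The identities of Eq. 10.** Write $\Delta_l=h_l-h_{l-1}$. Since $\sum_{j\ge l}\alpha_j=1/\lambda_l$, we have $\sum_j\alpha_jb_j=\sum_l\Delta_l=h_m$. Let $V(\cdot,\cdot)$ be the bilinear form associated with $V$. Then
$$\sum_j\alpha_jV(b_j)=\sum_{l,l'}\frac{\lambda_l\lambda_{l'}}{\lambda_{\max(l,l')}}V(\Delta_l,\Delta_{l'})=\sum_{l,l'}\lambda_{\min(l,l')}V(\Delta_l,\Delta_{l'})=\sum_j(\lambda_j-\lambda_{j-1})V\Big(\sum_{l\ge j}\Delta_l\Big),$$
which is the second identity. Summation by parts also gives
$$nC(\mathbb Q)=\frac{\ln(1/\delta)}{\lambda_1}+\sum_j\alpha_j\mathrm{KL}_j.$$

**Change of measure.** Let $\ell_i(b)$ be a function of $b$ and of the $i$-th observation, with $\mathbb Ee^{\ell_i(b_j)}\le1$ for every fixed chain and every $j$. Define
$$E_j=\mathbb E_{\mathbb P}\exp\sum_{i=1}^n\ell_i(b_j),\qquad\bar E=\sum_j\lambda_1\alpha_jE_j.$$
The numbers $\lambda_1\alpha_j$ are nonnegative and sum to one. Independence and Tonelli's theorem give $\mathbb E\bar E\le1$, so $\delta\bar E\le1$ with probability at least $1-\delta$.

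The function $b_j$ depends only on $(h_1,\dots,h_j)$. Theorem A.1, applied to the laws of this prefix, gives $\mathbb E_{\mathbb Q}\sum_i\ell_i(b_j)\le\mathrm{KL}_j+\ln E_j$. Multiply by $\alpha_j/n$, sum over $j$, and use concavity of the logarithm. For all $\mathbb Q$,
$$\sum_j\frac{\alpha_j}n\sum_i\mathbb E_{\mathbb Q}\ell_i(b_j)\le C(\mathbb Q)+\frac{\ln(\delta\bar E)}{n\lambda_1}.\tag{13}$$

**The Bernstein bound.** Take
$$\ell_i(b)=\xi_i(b)-\mathbb E\xi_1(b)-\tfrac16\xi_i(b)^2-\tfrac13\mathbb E\xi_1(b)^2,$$
with value $-\infty$ if the second moment is infinite. Theorem A.2 and $1+u\le e^u$ give $\mathbb Ee^{\ell_i(b)}\le1$.

Terms with zero coefficient are omitted throughout. We may assume $B(\mathbb Q)<\infty$, and then all remaining terms are integrable. By Eq. 10 and linearity, Eq. 13 becomes
$$\frac1n\sum_i\xi_i(\mathbb E_{\mathbb Q}h_m)-\mathbb E\xi_1(\mathbb E_{\mathbb Q}h_m)\le B(\mathbb Q)+\frac{\ln(\delta\bar E)}{n\lambda_1}.\tag{14}$$
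Since $\mathbb E\xi_1(\pi_{\mathbb Q})\le G(\pi_{\mathbb Q})$, Eq. 4 follows.

**The empirical bound.** We have $b_j=\lambda_jh_j-\sum_{1\le l<j}(\lambda_{l+1}-\lambda_l)h_l$, so $\sum_kb_j^-(x,k)\le\tau$. For $b=b_j$, the conditional mean $u(x)=\mathbb E[\xi_i(b)\mid x_i=x]$ is thus at least $-\tau$. The conditional second moment is at most $v(x,b)$. By Theorem A.2,
$$\mathbb E\big[e^{\xi_i(b)-\xi_i(b)^2/6}\mid x_i=x\big]\le1+u(x)+\frac{v(x,b)}3\le(1+u(x))\exp\frac{v(x,b)}{3(1-\tau)}.$$
Hence
$$\ell_i(b)=\xi_i(b)-\mathbb E\xi_1(b)-\tfrac16\xi_i(b)^2-\frac{v(x_i,b)}{3(1-\tau)}$$
satisfies $\mathbb Ee^{\ell_i(b)}\le1$. The penalty is again a quadratic form in $b$, and the preceding argument applies.

**The logarithmic bound.** For $b=b_j$, we have $\zeta_i(b)\ge-\tau>-1$. Also $\mathbb E\zeta_i(b)\le G(b)$, because $b^+\rho+b^-(1-\rho)-b^-=b\rho$ and actions of zero propensity only remove nonnegative terms. We can therefore take
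$$\ell_i(b)=\ln(1+\zeta_i(b))-\ln(1+G(b)).$$
When $\delta\bar E\le1$, Eq. 13, Jensen's inequality and Eq. 10 give
$$\hat G(\mathbb Q)-C(\mathbb Q)\le\sum_j\alpha_j\mathbb E_{\mathbb Q}\ln(1+G(b_j))\le\frac1{\lambda_1}\ln\big(1+\lambda_1G(\pi_{\mathbb Q})\big).$$
Rearranging proves Eq. 6. □

**The chained certificate.** The proof of Eq. 14 uses only linearity of the scores and their being i.i.d. It therefore applies to $\xi_i^\circ$ and to chains ending in partial policies. Replacing the second moments by $\|\cdot\|^2$ can only increase its right side. Since $\mathbb E\xi_1^\circ(\pi)=\frac12-R(\pi)$, we obtain
$$w(\pi)\big(U_n^{\rm ch}(\pi)-R(\pi)\big)\ge-\frac{\ln(\delta\bar E)}{n\lambda_1}\qquad\text{for all }\pi\in\Pi.$$
Thus Eq. 8 is a certificate. The left side has mean $\mathbb EB^\circ(\mathbb Q_\pi)$, and $\mathbb E(\ln(\delta\bar E))^+\le\delta\,\mathbb E\bar E\le\delta$. Consequently,
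$$w(\pi)\,\mathbb E\big(U_n^{\rm ch}(\pi)-R(\pi)\big)^+\le\frac12\sum_j(\lambda_j-\lambda_{j-1})\mathbb E_{\mathbb Q_\pi}\|h_m-h_{j-1}\|^2+C(\mathbb Q_\pi)+\frac{\delta}{n\lambda_1}.\tag{15}$$

## C Detailed proof of Theorem 4.3

Identify the span of $\Pi$, under the norm of Eq. 7, with $\mathbb R^d$ through an orthonormal basis $\phi=(\phi_1,\dots,\phi_d)$. Let $Z\sim\mathcal N(0,I_d)$ and $z_\beta=\Phi^{-1}(1-\beta)$.

**Lemma C.1** (What every certificate pays). *For $\delta<\frac12$ and $g$ defined as in Theorem 4.3, we have $g(\pi)\ge z_\delta\|\pi\|>0$ for all $\pi$, and*
$$\Pr\Big(\max_{\pi\in\Pi}\frac{\langle\pi,Z\rangle}{g(\pi)}\le\frac1{1-2\delta}\Big)\ge\frac12.$$

*Proof.* We first reduce to a Gaussian problem. Draw $\theta$ uniformly from $[-a,a]^d$. Let the rewards be Bernoulli with mean
$$\frac12+\frac{\langle\theta,\phi(x,k)\rangle}{4\sqrt n\,\pi_0(x,k)},$$
and with mean $\frac12$ where $\pi_0=0$. Since $\phi/\pi_0$ is bounded, these means lie in $[0,1]$ for large $n$. Moreover, $R(\pi)=\frac12-\langle\pi,\theta\rangle/\sqrt n$.

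Put $\eta_i=\xi_i^\circ(\phi)\in\mathbb R^d$ and $Y_n=n^{-1/2}\sum_i\eta_i$. The likelihood relative to $\theta=0$ is $\prod_i(1+\langle\theta,\eta_i\rangle/\sqrt n)$. The matrices $\eta_i\eta_i^\top$ are bounded, do not depend on the rewards, and have mean $I_d$. The log-likelihood therefore equals $\langle\theta,Y_n\rangle-\|\theta\|^2/2+o_{\Pr}(1)$, uniformly on the cube. It follows that the conditional law of $\theta$ given the log approaches $\mathcal N(Y_n,I_d)$ conditioned on the cube, in expected total variation.

Also $\mathbb E[Y_n\mid\theta]=\theta$ and $\mathbb E\|Y_n-\theta\|^2\le d$. So the expected mass of $\mathcal N(Y_n,I_d)$ outside the cube tends to zero as $a\to\infty$, uniformly in $n$. Let $a=a_n\to\infty$ slowly enough, and put $Z_n=Y_n-\theta$. The joint law of $Z_n$ and the log is then within $o(1)$, in total variation, of the product of $\mathcal N(0,I_d)$ and the law of the log.

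The quantities $A_n(\pi)=\sqrt n(U_n(\pi)-\frac12)+\langle\pi,Y_n\rangle$ depend only on the log, and
$$\sqrt n\,(U_n(\pi)-R(\pi))=A_n(\pi)-\langle\pi,Z_n\rangle.$$
Along a subsequence, $(A_n,Z_n)$ converges in law to $(A,Z)$, where $A\in[-\infty,\infty]^\Pi$ is independent of $Z$. The portmanteau theorem gives
$$\Pr\big(\langle\pi,Z\rangle\le A(\pi)\text{ for all }\pi\big)\ge1-\delta,\qquad\mathbb E\big(A(\pi)-\langle\pi,Z\rangle\big)^+\le g(\pi).\tag{16}$$
In particular, $A(\pi)<\infty$ almost surely.

For the first claim, put $\beta=1-\Phi(A(\pi)/\|\pi\|)$, so that $\mathbb E\beta\le\delta$. Let $\psi(u)=\mathbb E(z_u-N)^+$, where $N$ is standard normal. Its derivative $-\Phi(z_u)/\varphi(z_u)$ is negative and increasing in $u$, so $\psi$ is decreasing and convex. By Eq. 16 and Jensen's inequality,
$$g(\pi)\ge\|\pi\|\,\mathbb E\psi(\beta)\ge\|\pi\|\,\psi(\delta)\ge\|\pi\|\,z_\delta.$$

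For the second claim, let
$$\mathcal A=\Big\{c\in\mathbb R^\Pi:\Pr\big(\langle\pi,Z\rangle\le c(\pi)\text{ for all }\pi\big)\ge\tfrac12\Big\}.$$
This set is closed, contains only nonnegative vectors, and is convex by Theorem A.3. Eq. 16 and Markov's inequality give $\Pr(A\in\mathcal A)\ge1-2\delta$. Put $\bar A=\mathbb E[A\mid A\in\mathcal A]$. By independence,
$$g(\pi)\ge\mathbb E\big[(A(\pi)-\langle\pi,Z\rangle)\,\mathbb I\{A\in\mathcal A\}\big]\ge(1-2\delta)\bar A(\pi).$$
Thus $\bar A$ is finite and belongs to $\mathcal A$. The coordinatewise larger vector $g/(1-2\delta)$ belongs to $\mathcal A$ as well. □

We now construct the prior. Let $T\subset\mathbb R^d$ be finite and let $\mu$ be a distribution on $T$. For $f\in T$, define
$$K_f(s)=\mathrm{KL}\Big(\mathcal N(sf,I_d)\,\Big\|\,\sum_t\mu(t)\mathcal N(st,I_d)\Big),\qquad\Gamma_\mu(f)=\int_0^\infty K_f(s)\frac{ds}{s^2}.$$
Let $\hat t_s(y)=\mathbb E[X\mid sX+Z=y]$, where $X\sim\mu$ is independent of $Z$, and put $e_f(s)=\mathbb E\|f-\hat t_s(sf+Z)\|^2$. Expanding the Gaussian densities gives
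$$K_f(s)=-\mathbb E\ln\sum_t\mu(t)\,e^{s\langle t-f,Z\rangle-s^2\|t-f\|^2/2}.\tag{17}$$
Convexity of the log-sum-exp function yields Eq. 11.

Let square brackets denote averaging over $t$ with weights proportional to the summands in Eq. 17. Gaussian integration by parts gives
$$\mathbb E\langle[t-f],Z\rangle=s\,\mathbb E\big([\|t-f\|^2]-\|[t-f]\|^2\big).$$
Differentiating Eq. 17 therefore gives $K_f'(s)=s\,e_f(s)$, a case of the mismatched estimation identity of Verdú (2010). Since $K_f(0)=0$, Tonelli's theorem shows that
$$\Gamma_\mu(f)=\int_0^\infty e_f(s)\,ds.\tag{18}$$

The next lemma combines the least-squares argument of Zadik (2026) with the classical redundancy-capacity argument (see Haussler, 1997). We include both steps.

**Lemma C.2** (Choice of prior). *There is a distribution $\mu$ with full support on $T$ such that $\Gamma_\mu(f)\le2\,\mathbb E\max_{t\in T}\langle t,Z\rangle$ for every $f\in T$.*

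*Proof.* For any $\mu$, put $J(\mu)=\sum_f\mu(f)\Gamma_\mu(f)$, and let $X\sim\mu$. The function
$$\Psi(s)=\max_{t\in T}\big\{\langle t-X,Z\rangle-\tfrac s2\|t-X\|^2\big\}$$
is nonnegative and piecewise linear. Its slope is $-\frac12\|t_s-X\|^2$, where $t_s$ is a point of $T$ nearest to $X+Z/s$. Hence $\int_0^\infty\|t_s-X\|^2ds\le2\Psi(0)$. The point $t_s$ is a function of $sX+Z$, so its mean squared error is at least that of the conditional mean. By Eq. 18,
$$J(\mu)\le2\,\mathbb E\Psi(0)=2\,\mathbb E\max_t\langle t,Z\rangle.$$

Next, $\sum_f\mu(f)K_f(s)$ is the mutual information between $X$ and $sX+Z$. It is continuous in $\mu$ and at most $\min\{\ln|T|,\ s^2\max_t\|t\|^2/2\}$. By dominated convergence $J$ is continuous, so it has a maximizer, which we now call $\mu$.

The true mixture minimizes the average divergence, so $\sum_t\mu(t)\Gamma_{\mu'}(t)\ge J(\mu)$ for every $\mu'$. Fix $f$, and let $\mu_\epsilon$ be the mixture of $\mu$ and the point mass at $f$ with weights $1-\epsilon$ and $\epsilon$. Then
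$$J(\mu)\ge J(\mu_\epsilon)\ge(1-\epsilon)J(\mu)+\epsilon\,\Gamma_{\mu_\epsilon}(f).$$
Thus $\Gamma_{\mu_\epsilon}(f)\le J(\mu)$. Letting $\epsilon\to0$, lower semicontinuity of the divergence and Fatou's lemma give $\Gamma_\mu(f)\le J(\mu)$.

Finally, if $\mu(f)=0$, Eq. 17 shows that $K_f(s)$ grows quadratically in $s$. This would force $\Gamma_\mu(f)=\infty$, so $\mu$ has full support. □

*Proof of Theorem 4.3.* Put
$$g_0=\min_\pi g(\pi),\qquad w(\pi)=\frac{g_0}{g(\pi)},\qquad T=\{w(\pi)\pi:\pi\in\Pi\},\qquad\sigma=\max_{t\in T}\|t\|.$$
Lemma C.1 and Theorem A.4 give
$$\sigma\le\frac{g_0}{z_\delta},\qquad\mathbb E\max_{t\in T}\langle t,Z\rangle\le g_0\Big(\frac1{1-2\delta}+\frac1{\sqrt{2\pi}\,z_\delta}\Big).\tag{19}$$

Take $\mu$ from Lemma C.2. Put $L=\ln\frac1\delta+\delta$ and $s_1=\sqrt L/\sigma$. The remaining grid points $s_2<\dots<s_m$ are chosen below. To sample a chain from the prior, draw $X\sim\mu$ and an independent standard Brownian motion $W$ in $\mathbb R^d$, and set
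$$O_j=s_j^2X+W_{s_j^2},\qquad h_j=\mathbb E[X\mid O_j]\quad(1\le j<m),\qquad h_m=X.$$
Every $h_j$ is a convex combination of elements of $T$, and hence a partial policy.

Fix $f=w(\pi)\pi$. The likelihood ratios of $(O_1,\dots,O_j)$ under different values of $X$ depend only on $O_j$, and $(X,O_j/s_j)$ has the law of $(X,sX+Z)$. By data processing, the posterior $\mathbb Q_\pi$ satisfies
$$\mathrm{KL}_j\le K_f(s_j),\qquad\mathbb E_{\mathbb Q_\pi}\|h_m-h_j\|^2=e_f(s_j)\qquad(1\le j<m),$$
and $\mathrm{KL}_m=\ln(1/\mu(f))$. With $\lambda_j=s_j\sqrt{2/n}$, the right side of Eq. 15, multiplied by $\sqrt n$, is at most
$$\sigma\sqrt{2L}+\frac1{\sqrt2}\sum_{j=1}^{m-1}(s_{j+1}-s_j)\,e_f(s_j)+\frac1{\sqrt2}\sum_{j=1}^{m-1}\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)K_f(s_j)+\frac{\ln(1/\mu(f))}{\sqrt2\,s_m}.\tag{20}$$
This expression depends on neither $n$ nor the reward distribution.

The second sum is at most $\Gamma_\mu(f)$, because $K_f$ is nondecreasing. The first is a Riemann sum of the continuous function $e_f$ on $[s_1,s_m]$, whose integral is at most $\Gamma_\mu(f)$ by Eq. 18. Choose $s_m$ large and then the grid fine. Since $T$ is finite, Eq. 20 is then at most
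$$\sigma\sqrt{2L}+\sqrt2\,\Gamma_\mu(f)+0.01\,g_0\qquad\text{for all }f\in T.$$
Divide by $w(\pi)$ and apply Lemma C.2 and Eq. 19. The excess at $\pi$ is at most
$$\frac{g(\pi)}{\sqrt n}\left[\frac{\sqrt{2L}}{z_\delta}+2\sqrt2\Big(\frac1{1-2\delta}+\frac1{\sqrt{2\pi}\,z_\delta}\Big)+0.01\right].$$

It remains to bound the bracket. For $\delta\le0.05$, we have $z=z_\delta\ge1.644$, so the middle term is at most $3.84$. The standard tail estimate $\delta\ge\varphi(z)/(z+1/z)$ gives
$$\frac{2L}{z^2}\le1+\frac{2\ln\big(\sqrt{2\pi}\,(z+1/z)\big)+0.1}{z^2}.$$
The right side is decreasing for $z\ge1$ and is below $2.33$ at $z=1.644$, so the first term is at most $1.53$. The bracket is therefore at most $5.38$, which proves Eq. 9. □
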